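# Divide-and-Conquer without Critical Slowing Down

Claude

*Autonomous unpublished manuscript*

**Abstract.** We construct a divide-and-conquer particle method that runs in almost linear time on the critical planar random-cluster and Potts models. For every cluster weight $1\le q\le4$, on a square-lattice torus with $n$ sites or any of its subgraphs, it estimates the normalizing constant to relative error $\varepsilon$ and returns a sample within total variation distance $\varepsilon$, in time $n\exp(O(\log^{4/5}(n/\varepsilon)))$. The method ranks the blocks of a recursive decomposition consistently across scales. It lets each population depend on its lower-ranked neighbours, and resamples without bias so as to preserve what the other populations can detect. The analysis needs no exponential decay of correlations and no exact solvability. It also covers the critical Ising model in an arbitrary external field, where the normalizing constant can be approximated deterministically.

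**Keywords:** Graphical models, Normalizing constants, Potts model, Random-cluster model, Sequential Monte Carlo

## 1 Introduction

Divide-and-conquer sequential Monte Carlo (D&C-SMC), introduced by Lindsten et al. (2017), approximates a high-dimensional distribution by building particle populations for small groups of variables and merging them along a tree. Its leading example is the square-lattice Ising model at the critical temperature. On a $64\times64$ grid it outperformed both a standard SMC sampler and single-site Metropolis–Hastings.

This experiment raises a question. The usual Markov chains slow down at a critical point because correlations are present at every length scale. Can a method that treats the scales one after another avoid the slowdown altogether? Limit theorems for a fixed model and a growing number of particles do not settle this. The difficulty is that two adjacent blocks of side $r$ interact through $r$ edges, so particles generated independently on the two sides will rarely fit together.

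We answer the question affirmatively for the planar random-cluster model throughout the range $1\le q\le4$ in which its phase transition is continuous. This includes the three- and four-state Potts models. At the critical point, both sampling and estimation of the normalizing constant can be done in time $n^{1+o(1)}$, even at inverse-polynomial accuracy (Theorem 2).

The algorithm keeps the recursive decomposition of D&C-SMC, but changes how populations are merged and resampled. Three observations underlie it.

- Neighbouring blocks can be ordered, consistently at all scales, so that chains of dependence at each scale have bounded length. Each population can then be fitted to its earlier neighbours.
- A moderate bound on the influence across thin annuli implies that a block affects its distant surroundings through only $n^{o(1)}$ functions, up to polynomially small error. Resampling can preserve these functions.
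- Unbiased resampling with a lower bound on the surviving weights leaves, with high probability, no atypical particle at all. The influence bound is therefore needed only for typical configurations.

Section 2 fixes the problem and reviews earlier work. Section 3 presents the method and its general guarantee, and Section 4 gives two extensions. Section 5 contains the results for critical models, and Section 6 is a discussion. The longer proofs are in the appendices.

## 2 Background and problem formulation

### 2.1 Problem formulation

Fix $d\ge2$ and let $\Lambda=(\mathbb Z/L\mathbb Z)^d$, with $L\ge2^d$, $n=L^d$ sites and the $\ell_\infty$ distance. Each site $v$ has a state space $\mathsf X_v$ with at most $Q$ elements, and $\mathsf X_U=\prod_{v\in U}\mathsf X_v$. The target is $\pi=\gamma/Z$, where $\gamma>0$ can be evaluated in time $O(n)$. Given $\varepsilon\in(0,1/2]$, we seek

1. an estimate $\widehat Z=e^{\pm\varepsilon}Z$, meaning $|\log(\widehat Z/Z)|\le\varepsilon$;
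2. a sample whose law is within total variation distance $\varepsilon$ of $\pi$.

Real arithmetic, exponentials, comparisons and Bernoulli draws have unit cost. The letters $C,c$ denote positive constants that may change from line to line. They depend only on $d$, $Q$ and, in the applications, the fixed parameters $q,\beta,c_0$.

### 2.2 Boundary conditions

For each $U\subseteq\Lambda$ we are given a finite family $\mathcal G(U)$ of positive distributions on $\mathsf X_U$, one for each boundary condition. We require $\mathcal G(\Lambda)=\{\pi\}$ and

$$g\in\mathcal G(U),\ V\subseteq U\quad\Longrightarrow\quad g(\,\cdot\mid x_{U\setminus V})\in\mathcal G(V)\ \text{ for all }x. \tag{1}$$

The same letter denotes a distribution and its marginals and conditionals.

*Example (Markov random fields).* For a nearest-neighbour model, let $\mathcal G(U)$ consist of the laws $\pi(\cdot\mid x_{\Lambda\setminus U})$.

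*Example (Random-cluster models).* Let $q\ge1$, and let $E$ be a set of nearest-neighbour edges with parameters $p_e\in(0,1)$. For $F\subseteq E$ and a partition $\xi$ of some of the vertices, put

$$\phi_F^\xi(\omega)\propto q^{k(\omega,\xi)}\prod_{e\in F}p_e^{\omega_e}(1-p_e)^{1-\omega_e},\qquad\omega\in\{0,1\}^F.$$

Here $k(\omega,\xi)$ counts the open clusters after the vertices in each class of $\xi$ have been wired together. The superscript $0$ means that nothing is wired. The target is $\pi=\phi_E^0$, and $\gamma$ is the displayed weight.

Site $v$ *owns* the edges of $E$ leaving it in the positive coordinate directions, and its state is their configuration. Let $E(U)$ be the edges owned by $U$, and $\partial U$ the vertices incident both to $E(U)$ and to $E\setminus E(U)$. We take $\mathcal G(U)=\{\phi_{E(U)}^\xi:\xi\text{ a partition of }\partial U\}$. Property (1) is the domain Markov property.

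### 2.3 Related work

Lindsten et al. (2017) prove unbiasedness and consistency for D&C-SMC. Kuntz et al. (2024) add $L^p$ bounds and central limit theorems. Our merging step, which forms all compatible combinations of child particles, descends from the mixture sampling step of the former paper.

Away from $p_c$, the planar random-cluster dynamics mixes in $O(n\log n)$ steps (Blanca and Sinclair, 2017). At $p_c$, the published mixing bounds that we know of are polynomial for $q=2,3$ (Lubetzky and Sly, 2012; Gheissari and Lubetzky, 2018) and $n^{O(\log n)}$ for general $q\in(1,4]$ (Gheissari and Lubetzky, 2020). The last paper identifies long connections through the boundary as the main obstacle and restricts attention to typical boundary conditions, as we also do. Cluster moves are not expected to remove the slowdown. The Swendsen–Wang autocorrelation time is at least of the order of the specific heat (Li and Sokal, 1989), which should grow polynomially for $q=3,4$.

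For the zero-field Ising model there are determinantal samplers on planar graphs (Wilson, 1997) and a near-quadratic sampler on general graphs (Feng et al., 2026). Miao (2026) obtains near-linear time at the tree uniqueness threshold, which on $\mathbb Z^2$ lies strictly inside the high-temperature phase. Anand et al. (2025) and Chen et al. (2026) estimate normalizing constants in subquadratic time, given strong spatial mixing or fast marginal samplers. For $q\in(1,4]\setminus\{2\}$ we know of no earlier almost-linear bound at $p_c$, for either task.

Tensor renormalization (Levin and Nave, 2007; Evenbly and Vidal, 2015) also merges blocks and compresses the result, and it has unbiased randomized versions (Ferris, 2015; Huggins et al., 2017). These papers give no complexity guarantee at criticality.

Several of our tools are borrowed. The resampling walk adapts the cube method of Deville and Tillé (2004) and the recombination of Litterer and Lyons (2012). Treating a lattice in a bounded number of rounds appears, at a single scale, in Brandão and Kastoryano (2019). Lemma 4 is the analogue of a percolation estimate of Aizenman (1997). Lemma 6 extends the ratio mixing estimate of Duminil-Copin et al. (2017) to annuli in which part of the configuration is fixed.

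## 3 Methodology

### 3.1 A ranked tree decomposition

Put $b=2^d$ and $J=\lfloor\log_bL\rfloor-1$. At level $j\in\{0,\dots,J\}$, cut each coordinate at the multiples of $L/b^{J+1-j}$ into half-open intervals. Products of these intervals are the *blocks* of level $j$. Their sides contain $r$ or $r+1$ sites, where $r=\lfloor L/b^{J+1-j}\rfloor$.

Blocks of level $0$ have sides at most $b$, and every other block has $b^d$ children. There are at most $2n$ blocks in all. Two distinct blocks of one level are *adjacent* if their indices differ cyclically by at most one in every coordinate.

**Lemma 1.** *The blocks can be given ranks in $\{1,\dots,4^d\}$ such that adjacent blocks have different ranks, and adjacent blocks with different parents are ranked in the same order as their parents.*

The *predecessors* $\mathrm{pr}(B)$ of a block $B$ are its adjacent blocks of lower rank. A set of blocks of one level is *lower* if it contains the predecessors of its members, and *upper* if its complement is lower. By Lemma 1, the children of a lower set form a lower set, and likewise for upper sets.

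We identify a set $O$ of blocks with the union of its sites. We write $\#O$ for its number of blocks, $|O|$ for its number of sites, and $O^+$ for $O$ together with all adjacent blocks. Let $V_B$ be the smallest upper set containing $B$, and $D_B$ the smallest lower set containing $V_B^+\setminus V_B$. Since there are only $4^d$ ranks, $\#V_B$ and $\#D_B$ are at most $C$.

### 3.2 Regular models

Let $A$ be a positive integer and $\alpha\in(0,1)$. A model is **$(A,\alpha)$-regular** if the following hold for every block $B$, with no exceptional configurations at level $0$.

**(R1)** Let $W$ be any union of blocks adjacent to $B$. For all $w\in\mathsf X_W$ outside a set of $\pi$-probability at most $\alpha$:

- (a) $g(y\mid w)\le A\,g'(y\mid w)$ for all $g,g'\in\mathcal G(B^+)$ and $y\in\mathsf X_B$;
- (b) some space of functions on $\mathsf X_B$, of dimension at most $A$, contains for every $g\in\mathcal G(B^+)$ a function $f$ with $|f(y)-g(y\mid w)|\le\alpha\,g(y\mid w)$ for all $y$.

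**(R2)** Let $V=V_B$. Given $s\in\mathsf X_{V^+\setminus V}$, a subroutine of cost $A|V|$ either fails or describes the set $\{g(\cdot\mid s):g\in\mathcal G(V^+)\}$ by a list of at most $A$ laws. Each listed law can be evaluated, up to normalization, at cost $A|V|$. The values $s$ for which the subroutine fails have $\pi$-probability at most $\alpha$.

We call the non-exceptional values of $w$ and $s$ *good*. Condition (R1) allows the boundary to have a large influence, since $A$ may grow with $n$. The algorithm does not need to know the space in (b), or which $w$ are good.

### 3.3 The algorithm

The population of a block $B$ is a nonnegative kernel $\nu_B(x_B\mid x_{\mathrm{pr}(B)})$. Its particles are the points of its support. It is a sparse substitute for counting measure on $\mathsf X_B$, and the target $\gamma$ enters through the way in which it is resampled. For a set $O$ of blocks, $\nu_O$ denotes the product of their kernels.

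At any stage, a configuration is *admissible* if it is the restriction of some $x\in\mathsf X_D$, with $D$ lower and $\nu_D(x)>0$ for the current kernels. Admissible configurations can be enumerated block by block in order of rank. Kernels are only ever evaluated at admissible arguments.

Set

$$\delta=\frac{\varepsilon}{10n^2},\qquad\eta_j=(2b^d)^j\delta,\qquad H=C_1A,\qquad N=\lceil C_2(A\log(n/\varepsilon))^7\rceil,$$

where first $C_1$ and then $C_2$ are chosen large enough.

> **Algorithm 1.** For $j=0,\dots,J$, carry out steps 1 and 2. Then carry out step 3.
>
> 1. *Merge.* For each block $B$ of level $j$, let $\mu_B$ be the product of its children's kernels, or $\mu_B\equiv1$ if $j=0$. Set $\nu_B\leftarrow\mu_B$.
> 2. *Resample.* Visit the blocks $B$ of level $j$ in order of increasing rank. With $V=V_B$:
>    - (a) List the *tests* $t=(s,g_t)$, where $s\in\mathsf X_{V^+\setminus V}$ is admissible and $g_t$ is a law listed for $s$ in (R2). Let $w$ denote the restriction of $s$ to $\mathrm{pr}(B)$.
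>    - (b) For each test, and each $y$ with $\mu_B(y\mid w)>0$, compute
>    $$G_t(y)=\sum_{z\in\mathsf X_{V\setminus B}}\mu_{V\setminus B}(z\mid y,s)\,g_t(y,z),\qquad\bar G_t=\frac{G_t}{\sum_y\mu_B(y\mid w)G_t(y)}.$$
>    - (c) For each $w$ that occurs, consider the tests with this $w$ and fix one of them, $t_0$. Put $u=\mu_B(\cdot\mid w)\bar G_{t_0}$ and $h_t=\bar G_t/\bar G_{t_0}$. Obtain $u'$ from Algorithm 2 with $\eta=\eta_j$, and set $\nu_B(\cdot\mid w)\leftarrow u'/\bar G_{t_0}$.
> 3. Return $\widehat Z=\sum_x\nu_\Lambda(x)\gamma(x)$ and a draw $X$ from $\nu_\Lambda\gamma/\widehat Z$.

By Lemma 1, the product $\mu_B$ depends only on $x_B$ and $x_{\mathrm{pr}(B)}$, so it is again a kernel. The unknown normalization of $g_t$ cancels in $\bar G_t$. The algorithm stops with an arbitrary output if the subroutine fails, a division by zero occurs, or the time bound in Theorem 1 is exceeded.

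> **Algorithm 2.** The input is a probability vector $u$, functions $h_1,\dots,h_M$, and $\eta\in(0,1)$.
>
> 1. Round each $h_t$, truncated at $H$, to a function $\hat h_t$ with values in $\eta\mathbb Z$.
> 2. While $u$ has more than $N$ positive entries:
>    - (a) Let $T$ index its $A+2$ smallest positive entries.
>    - (b) Among vectors $\Delta$ supported on $T$ with $\sum_y\Delta(y)=0$ and $\|\Delta\|_\infty=1$, choose one minimizing $\max_t|\langle\Delta,\hat h_t\rangle|$.
>    - (c) Let $a_+,a_-$ be the largest numbers with $u+a_+\Delta\ge0$ and $u-a_-\Delta\ge0$. Replace $u$ by the first vector with probability $a_-/(a_++a_-)$, and otherwise by the second.
> 3. Put $\theta_0=\eta/(8NH)$. Replace each entry $u(y)<\theta_0$ by $\theta_0$ with probability $u(y)/\theta_0$, and otherwise by $0$. Return the result $u'$.

Step 2(b) amounts to $A+2$ linear programs, one for each choice of a coordinate of $\Delta$ set equal to $1$. After scaling, their data are integers of size $O(H/\eta)$. They are therefore solved in time polynomial in $A$, $M$ and $\log(H/\eta)$.

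### 3.4 Theoretical properties

The proofs of Lemma 1 and of the following two results are in Appendix A. The first says that resampling is always unbiased, and that it is very accurate on tests that lie close to a space of low dimension.

**Lemma 2.** *The output of Algorithm 2 satisfies $\mathbb Eu'=u$. It has at most $N$ positive entries, each at least $\eta/(8NH)$. Suppose also that $0\le h_t\le H$, and that all $h_t$ are within uniform distance $H\eta$ of one space of dimension at most $A$. Then*

$$\mathbb P\Big(\max_t|\langle u'-u,h_t\rangle|>\eta/4\Big)\le2M\exp\Big(-\frac{N}{1152(A+2)^4H^2}\Big). \tag{2}$$

The right-hand side does not involve $\eta$. This is why $n^{o(1)}$ particles can give polynomially small errors.

**Theorem 1.** *There is a constant $C_0$ such that the following holds. If the model is $(A,\alpha)$-regular with $\alpha\le(\varepsilon/(nA))^{C_0}$, then Algorithm 1 runs in time $n\,(A\log(n/\varepsilon))^{C}$. It returns $\widehat Z=e^{\pm\varepsilon}Z$ with probability at least $1-\varepsilon$, and the law of $X$ is within total variation distance $\varepsilon$ of $\pi$.*

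## 4 Extensions

### 4.1 Deterministic estimates

For estimating $Z$, unbiasedness serves only to keep exceptional configurations out of the populations. When there are none, the random choices can be removed. The proof is in Appendix A.4.

**Proposition 1.** *If, in Theorem 1, all values of $w$ and $s$ are good, then $\widehat Z=e^{\pm\varepsilon}Z$ can be computed deterministically within the same time bound.*

### 4.2 Bounded changes of measure

Suppose that $\pi'\propto f\pi$, where $f$ takes values in $[c,1]$ and can be evaluated in time $O(n)$. Run the sampler $k=\lceil c^{-1}\log(2/\varepsilon)\rceil$ times with accuracy $\varepsilon/(2k)$. Accept each draw $X$ with probability $f(X)$, and return the first accepted draw. Coupling with exact rejection sampling shows that the result is within $\varepsilon$ of $\pi'$.

## 5 Applications

For a site $v$ and an integer $\rho\ge1$ with $4\rho+1<L$, the *annulus* $a=a(v,\rho)$ consists of the edges whose endpoints are both at distance between $\rho$ and $2\rho$ from $v$. Its *hole* is the closed ball of radius $\rho$ about $v$. Let $K_a$ be the number of open clusters of the configuration restricted to $a$ that meet both of its boundaries. Let $\phi_a^1$ be the random-cluster measure on $a$ with all boundary vertices wired together. We use the condition

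$$\phi_a^1(K_a=0)\ge c_0>0\qquad\text{for every annulus }a. \tag{3}$$

For $d=2$, $1\le q\le4$ and $p_e\equiv p_c=\sqrt q/(1+\sqrt q)$, this is the annulus form of the Russo–Seymour–Welsh estimate of Duminil-Copin et al. (2017, Theorems 3 and 4). It follows from their property P5 by duality and the FKG inequality. By monotonicity, it persists when edges are removed or their parameters lowered.

### 5.1 Random-cluster and Potts models

**Proposition 2.** *Let $d=2$ and $q\ge1$, and assume (3). For every $\ell\ge\log n$, the random-cluster model is $(A,e^{-\ell})$-regular with $\log A\le C\ell^{4/5}$.*

The proof is in Appendix B.2. Take $\ell$ to be a large constant multiple of $\log(n/\varepsilon)$. Then $e^{-\ell}\le(\varepsilon/(nA))^{C_0}$, and Theorem 1 gives our main result.

**Theorem 2.** *Let $1\le q\le4$. Consider the random-cluster model on any subgraph of the two-dimensional torus with $n$ sites, with arbitrary edge parameters $0<p_e\le p_c(q)$. In time*

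$$n\exp\big(C\log^{4/5}(n/\varepsilon)\big),$$

*Algorithm 1 returns $\widehat Z=e^{\pm\varepsilon}Z$ with probability at least $1-\varepsilon$, and a sample within total variation distance $\varepsilon$ of the model. The constant $C$ depends only on $q$.*

Boxes with free boundary conditions are included. For integer $q$, $Z$ is the Potts partition function up to an explicit factor. Colouring the clusters independently and uniformly turns the sample into a Potts configuration (Grimmett, 2006, Chapter 1).

**Corollary 1.** *On the full torus, the same sampling bound holds uniformly over all constant edge parameters $p\in(0,1)$. In particular, it holds at every temperature for the ferromagnetic Potts models with two, three or four states.*

*Proof.* For $p>p_c$, define $p^*<p_c$ by $pp^*=q(1-p)(1-p^*)$, and let $\omega^*$ be the dual configuration. Euler's formula gives

$$k(\omega)=k(\omega^*)+n-|\omega|-1+\chi(\omega),$$

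where $\chi\in\{0,1,2\}$ is the homological rank of the open cycles. The law of $\omega^*$ therefore has density proportional to $q^{\chi-2}$ with respect to the model at $p^*$. The same formula computes $\chi$ in linear time, so Section 4.2 applies. ∎

### 5.2 Ising models with observations

Attaching an independent noisy observation to each spin of an Ising prior gives a posterior of the form

$$\gamma(x)=\exp\Big(\sum_{u\sim v}J_{uv}x_ux_v+\sum_vh_vx_v\Big),\qquad x\in\{\pm1\}^\Lambda, \tag{4}$$

with fields of both signs. The determinantal and cluster methods for the zero-field model do not apply to it.

**Proposition 3.** *Let $d\ge2$, and suppose that (3) holds for $q=2$ and $p_e\equiv1-e^{-2\beta}$. Let $0\le J_{uv}\le\beta$ and $h_v\in\mathbb R$. For every $\ell\ge\log n$, the model (4) is $(A,e^{-\ell})$-regular with $\log A\le C\ell^{1-1/d}$, and all values of $w$ and $s$ are good.*

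The proof is in Appendix B.3. Theorem 1 and Proposition 1 now give the following.

**Theorem 3.** *Let $d=2$ and $0\le J_{uv}\le\beta_c=\frac12\log(1+\sqrt2)$, with arbitrary real fields. Both tasks of Section 2.1 can be solved for (4) in time $n\exp(C\sqrt{\log(n/\varepsilon)})$. The estimate of $Z$ can be made deterministic.*

## 6 Discussion

Critical slowing down in these planar models is a property of particular dynamics. Up to a subpolynomial factor, sampling and integration at the critical point cost no more than writing down one configuration.

The result concerns complexity. The constant in the exponent reflects an enumeration over many blocks and is very large, so Algorithm 1 is not practical as analysed. We also make no claim about the cost of the original D&C-SMC algorithm.

By Proposition 3, condition (3) would give an almost-linear algorithm for the critical Ising model in three dimensions. We have not verified the condition there. It also remains open whether the subpolynomial factor in Theorem 2 can be made polylogarithmic.

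## Appendix A: Theoretical properties

### A.1 Proof of Lemma 1

Each coordinate is cut into an even number of intervals, so the indices of adjacent blocks have different parity vectors. At level $J$, rank the blocks by parity vector.

Suppose that level $j+1$ has been ranked. For a block $B$ of level $j$, let $h(B)$ be the largest $h$ for which there is a chain $B_0,\dots,B_h=B$ of successively adjacent blocks whose parents have strictly increasing ranks.

We claim that $h(B)<2^d$. Otherwise, consider $2^d+1$ consecutive members of such a chain. In each coordinate their indices lie among $b+1$ consecutive values, so they have at most $2^d$ different parents. Their parents are all different, a contradiction.

Rank level $j$ lexicographically, first by $h(B)$ and then by parity vector. This uses at most $4^d$ ranks and separates adjacent blocks. If $B,B'$ are adjacent and the parent of $B$ has lower rank than that of $B'$, then $h(B')>h(B)$. ∎

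### A.2 Proof of Lemma 2

Every move has conditional mean zero, and each pass through step 2 removes at least one positive entry. This proves the first two assertions.

Assume the additional hypothesis. There are $A+2$ coordinates in $T$, so some $\Delta$ supported on $T$, with $\|\Delta\|_\infty=1$, annihilates both the constants and the given space. Allowing twice for rounding, the vector chosen by the algorithm satisfies

$$|\langle\Delta,h_t\rangle|\le(A+2)(H+2)\eta\le3(A+2)H\eta.$$

Step 2 preserves total mass. When there are $k$ positive entries, the mass on $T$ is therefore at most $(A+2)/k$. This also bounds $a_\pm$, since some coordinate moves by $a_\pm$ and the mass on $T$ is preserved.

Thus $\langle u,h_t\rangle$ is a martingale whose increment at support size $k$ is at most $3(A+2)^2H\eta/k$ in absolute value. Each $k>N$ occurs at most once. The squares of these bounds sum to at most

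$$\sigma^2=9(A+2)^4H^2\eta^2/N.$$

By Azuma's inequality, step 2 changes $\langle u,h_t\rangle$ by more than $\eta/8$ with probability at most $2\exp(-\eta^2/(128\sigma^2))$. Step 3 changes it by at most $N\theta_0H=\eta/8$. A union bound gives (2). ∎

### A.3 Proof of Theorem 1

We analyse the algorithm without its time limit, and check in Step 6 that successful runs respect that limit. Call a run *successful so far* if

- at the start of each level reached, every admissible $s\in\mathsf X_{V_B^+\setminus V_B}$ and its restriction $w$ to $\mathrm{pr}(B)$ are good, for every $B$;
- every call to Algorithm 2 made so far has $|\langle u',h_t\rangle-1|\le\eta_j/4$ for all its tests.

Note that $\langle u,h_t\rangle=1$. Supports only shrink, so a configuration that is admissible at some stage was admissible at all earlier stages. Also, for any set $O$ of blocks of level $j$,

$$\#O\,\eta_j\le b^{d(J+1)}2^j\delta\le n^2\delta=\varepsilon/10. \tag{5}$$

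**Step 1: unbiasedness.** Let $D$ be a lower set of level $j$ and $x\in\mathsf X_D$. Up to the end of level $j$, follow the product at $x$ of the current kernels of the blocks inside $D$. It starts at $1$, and merging does not change it. A call to Algorithm 2 changes at most one factor and preserves its conditional mean. Freezing the product if the algorithm stops, we obtain

$$\mathbb E\,\nu_D(x)=1. \tag{6}$$

**Step 2: sizes.** In a run that is successful so far, every kernel has nonempty support at every admissible argument, and every admissible $w$ occurs in a test. These two statements follow together by induction. Nonempty supports allow an admissible configuration to be extended in order of rank, in particular from $\mathrm{pr}(B)$ to $D_B$. A successful call returns $u'\ne0$.

At admissible arguments, resampled kernels consequently have at most $N$ particles, and merged kernels at most $N^{b^d}$. This includes level $0$ when $C_2$ is large. Each block gives rise to at most $N^C$ calls, each with $M\le AN^C$ tests.

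**Step 3: accuracy.** We claim that, after a successful level $j$,

$$\sum_{z\in\mathsf X_O}\nu_O(z\mid s)\,g(z\mid s)=e^{\pm\#O\,\eta_j} \tag{7}$$

for every upper set $O$ of level $j$, every admissible $s\in\mathsf X_{O^+\setminus O}$, and every $g\in\mathcal G(O^+)$.

First, immediately after merging and for all $s$ admissible at that stage,

$$\sum_{z\in\mathsf X_O}\mu_O(z\mid s)\,g(z\mid s)=e^{\pm\#O\,\eta_j/2}. \tag{8}$$

At level $0$ the sum equals $1$. At later levels, the children of $O$ form an upper set $O'$ with $O'^+\subseteq O^+$ and $\#O'\eta_{j-1}=\#O\,\eta_j/2$. Then (8) follows from (1) and from (7) at level $j-1$.

Now fix $s$ admissible at the end of level $j$. It extends with positive weight to the smallest lower set $D$ containing $O^+\setminus O$, and $D$ is disjoint from $O$. Follow the sum in (8) as a block $B\in O$ is resampled. At that moment the blocks of $V_B\setminus B\subseteq O$ have higher rank than $B$, so they still carry their merged kernels.

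Group the terms by the value of $z$ on $O\setminus V_B$. The kernels of $O\setminus V_B$ do not depend on $z_{V_B}$, because $V_B$ is upper. If their product vanishes, the group contributes nothing.

Otherwise we have a configuration of positive weight on the lower set $D\cup(O\setminus V_B)$, which contains $V_B^+\setminus V_B$. By (1), this configuration and the resulting conditional law on $V_B$ form a test $t$. The group's contribution is proportional to $\sum_y\mu_B(y\mid w)G_t(y)$, and resampling multiplies it by $\langle u',h_t\rangle=e^{\pm\eta_j/2}$.

All contributions are nonnegative, so the whole sum changes by a factor $e^{\pm\eta_j/2}$. This happens $\#O$ times, which proves (7).

**Step 4: Lemma 2 applies.** Consider a call for a block $B$ and a value $w$, in a run that is successful so far. Put $\kappa=\#V_B\,\eta_j/2$. By (5), $\kappa\le1/20$.

Both $V_B\setminus B$ and $V_B$ are upper, and $(y,s)$ is admissible whenever $\mu_B(y\mid w)>0$. Applying (8) to these two sets gives

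$$G_t(y)=e^{\pm\kappa}g_t(y),\qquad\sum_y\mu_B(y\mid w)G_t(y)=e^{\pm\kappa}, \tag{9}$$

where $g_t(y)$ is the marginal on $B$. Hence $h_t=e^{\pm4\kappa}g_t/g_{t_0}$.

We have $B^+\setminus V_B=\mathrm{pr}(B)$. Conditioning further on everything outside $B^+$ therefore shows that $g_t(y)$ is a mixture of the laws $g(y\mid w)$ with $g\in\mathcal G(B^+)$. Both parts of (R1) pass to mixtures. Thus $h_t\le2A$, and for some $f_t$ in the space of (R1b),

$$|h_t-f_t/g_{t_0}|\le(e^{4\kappa}-1+\alpha)A\le H\eta_j.$$

Here we used $\kappa\le C\eta_j$ and $\alpha\le\delta\le\eta_j$. So (2) holds conditionally on the past. By Step 2 and the choice of $N$, the probability that success is first lost in a call to Algorithm 2 is at most $\varepsilon/4$.

We also record a lower bound on the surviving weights. If $\nu_B(y\mid w)>0$ after the call, then Lemma 2, (9) and (R1a) give

$$\nu_B(y\mid w)\,g(y\mid w)\ge u'(y)\,e^{-2\kappa}\frac{g(y\mid w)}{g_{t_0}(y)}\ge\theta:=\frac{\delta}{16NHA} \tag{10}$$

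for every $g\in\mathcal G(B^+)$.

**Step 5: no exceptional configuration survives.** Suppose that the run is successful through level $j-1$. Let $B$ have level $j$, and let $D$ be the set of children of $D_B$.

Expand $\pi(x_D)$ by the chain rule in order of rank. The earlier blocks adjacent to $B'\in D$ are exactly its predecessors. The factor for $B'$ is therefore a mixture of the values $g(x_{B'}\mid x_{\mathrm{pr}(B')})$ with $g\in\mathcal G(B'^+)$. By (10),

$$\nu_D(x)>0\quad\Longrightarrow\quad\nu_D(x)\,\pi(x)\ge\theta^{\#D}.$$

Let $\mathcal B\subseteq\mathsf X_D$ be the set on which the value of $s$ or $w$ for $B$ is not good. By (6),

$$\mathbb E\sum_{x\in\mathcal B}\nu_D(x)\pi(x)=\pi(\mathcal B)\le2\alpha.$$

By Markov's inequality, the probability that the run is successful through level $j-1$ and some $x\in\mathcal B$ has positive weight is at most $2\alpha\theta^{-C}$. At level $0$ there are no exceptional values.

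Since $1/\theta\le(nA/\varepsilon)^C$, these probabilities sum over all blocks to at most $\varepsilon/4$ when $C_0$ is large. The whole run is therefore successful with probability at least $1-\varepsilon/2$.

**Step 6: conclusion.** On success, (5) and (7) with $O=\Lambda$ give $\widehat Z=e^{\pm\varepsilon/10}Z$. By (6),

$$\mathbb P(X=x,\ \text{success})\le e^{\varepsilon/10}\,\pi(x)\,\mathbb E\nu_\Lambda(x)=e^{\varepsilon/10}\pi(x).$$

The total variation error is thus at most $\varepsilon/2+e^{\varepsilon/10}-1\le\varepsilon$.

Store particles as explicit configurations. By Step 2, the enumerations, table look-ups, evaluations and linear programs for a block $B$ cost $|B|(AN\log(1/\delta))^C$ in a successful run. The blocks of each level contain $n$ sites in total, and there are $O(\log n)$ levels. The final sum has at most $N^{b^d}$ terms. This gives the time bound. ∎

### A.4 Proof of Proposition 1

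With $\sigma$ as in Appendix A.2, put $\lambda=\eta/(8\sigma^2)$ and $\Phi(u)=\sum_t\cosh(\lambda(\langle u,h_t\rangle-1))$. In step 2(c) of Algorithm 2, choose the endpoint with the smaller value of $\Phi$. Omit step 3.

By Hoeffding's lemma, a random move with increments bounded by $a$ multiplies $\Phi$ by at most $e^{\lambda^2a^2/2}$ in expectation. The chosen move does at least as well. Hence $\Phi\le Me^{\lambda^2\sigma^2/2}$ at the end, and every error is at most $\eta/16+\lambda^{-1}\log(2M)$. This is at most $\eta/8$ whenever the right-hand side of (2) is at most $1$.

All values are good, so Steps 2–4 of Appendix A.3 show that the run is successful. Neither (6) nor (10) is needed, and (7) gives the result. ∎

## Appendix B: Supplement on the lattice models

### B.1 From bounded influence to low dimension

**Lemma 3.** *Let $m\ge2$, and let $P_m,\dots,P_1,P_0$ be successive Markov kernels between finite sets. Suppose that $P_i(\xi,\cdot)\le A_1\lambda_i(\cdot)$ for $1\le i\le m$, where the $\lambda_i$ are probability measures. Suppose also that $P_0(\xi,y)\le A_1P_0(\xi',y)$ for all $\xi,\xi',y$. Then, as the initial law $\varrho$ varies, the laws $\varrho P_m\cdots P_0$ are within a factor $A_1$ of one another. They are within pointwise relative error $\alpha$ of one space of dimension at most*

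$$m\big\lceil A_1^6\,\alpha^{-2/(m-1)}\big\rceil.$$

*Proof.* The first assertion is immediate. Let $\mathcal H_i$ be the space of signed measures with a density in $L^2(\lambda_i)$. Its norm dominates the total absolute mass.

For $1\le i<m$, the operator $P_i:\mathcal H_{i+1}\to\mathcal H_i$ has an integral kernel bounded by $A_1$. Its Hilbert–Schmidt norm is therefore at most $A_1$. Truncating the singular value decomposition gives $P_i=F_i+E_i$, with $\operatorname{rank}F_i\le k$ and $\|E_i\|\le A_1/\sqrt k$.

By telescoping, $P_{m-1}\cdots P_1-E_{m-1}\cdots E_1$ has rank at most $(m-1)k$. Take the image of its range under $P_0$ as the required space. Since $\|\varrho P_m\|\le A_1$, the error at $y$ is at most

$$A_1^mk^{-(m-1)/2}\max_\xi P_0(\xi,y)\le A_1^{m+1}k^{-(m-1)/2}\,(\varrho P_m\cdots P_0)(y).$$

The choice $k=\lceil A_1^6\alpha^{-2/(m-1)}\rceil$ completes the proof. ∎

Both applications use the following geometry. Given $m\ge2$, call a block *small* if $r\le1000bm$. All blocks of level $0$ are small. For any other block $B$, put

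$$\tau=\lfloor r/(9m)\rfloor,\qquad t_i=\lceil r/3\rceil+i\tau\quad(0\le i\le2m+1).$$

These radii lie in $[r/3,2r/3]$. Let $S_t$ be the set of vertices at distance $t$ from $B$. A *layer* is the region between $S_{t_i}$ and $S_{t_{i+1}}$.

A middle shell of a layer can be covered by the holes of at most $Cm^{d-1}$ annuli of radius $\lfloor\tau/8\rfloor$ lying strictly inside the layer. Every path across the layer crosses one of them. We call these annuli the *standard cover* of the layer.

### B.2 Proof of Proposition 2

We use the following standard facts for $q\ge1$ (Grimmett, 2006, Chapters 2–4).

- Random-cluster measures satisfy the FKG inequality. They increase stochastically with the wiring, with the edge parameters, and with any configuration on which they are conditioned.
- The density $\phi_F^\xi/\phi_F^0$ is an increasing function.
- Making $K$ mergers of classes in the wiring changes each probability by a factor at most $q^K$.

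In particular, the law inside an annulus $a$, given all other edges, is dominated by $\phi_a^1$.

**Lemma 4.** *Every annulus satisfies $\pi(K_a\ge k)\le Ce^{-ck^2}$.*

*Proof.* Condition on the edges outside an annulus $a'$. Explore its clusters from the inner boundary, one at a time. A fully explored cluster is surrounded by closed edges, so the law of the unexplored edges is still dominated by $\phi_{a'}^1$. By (3), the conditional probability of $K_{a'}\ge k$ is at most $(1-c_0)^k$.

Now let $a=a(v,\rho)$, and let $u\ge1$ be an integer with $z=\rho/u\ge12$. Consider the annuli $a'=a(v',u)$ inside $a$ with $v'\in v+u\mathbb Z^2$.

A crossing cluster of $a$ has a vertex at each of the distances $\rho+3u,\rho+6u,\dots$ from $v$, up to $2\rho-3u$. Each such vertex lies in the hole of a different $a'$, which the cluster crosses. There are at least $z/6$ of these distances. Distinct clusters of $a$ give distinct clusters of $a'$, so

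$$zK_a/6\le\sum_{a'}K_{a'}.$$

The $O(z^2)$ small annuli split into $25$ families of disjoint annuli. Successive conditioning within each family, followed by Hölder's inequality, gives $\mathbb E\exp(\lambda\sum_{a'}K_{a'})\le e^{Cz^2}$ for a small constant $\lambda>0$. Therefore

$$\pi(K_a\ge k)\le\exp(-\lambda zk/6+Cz^2).$$

We may assume that $k$ is large and that $k\le8\rho$, the size of the inner boundary. Take $u=\lceil C'\rho/k\rceil$ with $C'$ large. Then $k/(2C')\le z\le k/C'$, and the claim follows. ∎

We may assume that $\ell$ is large, since otherwise $n$ is bounded and the proposition is trivial. Put

$$m=\lceil\ell^{1/4}\rceil,\qquad k_*=\lceil C_3\sqrt\ell\,\rceil,$$

with $C_3$ large. There are at most $n^2\le e^{2\ell}$ annuli, so Lemma 4 gives

$$\pi(K_a\le k_*\text{ for every }a)\ge1-e^{-2\ell}. \tag{11}$$

**Small blocks.** Here (R1a) holds for every $w$ with constant $q^{Cr^2}$. In (R1b) we take all functions on $\mathsf X_B$, a space of dimension at most $4^{(r+1)^2}$. In (R2) we list the induced wirings, of which there are at most $\exp(Cr^2\log(r+1))$, as described next. These bounds are all at most $\exp(C\ell^{4/5})$.

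**Condition (R2).** Let $K$ be the number of clusters of $s$ that meet both an edge of $E(V)$ and the set $\partial V^+$. A wiring of $\partial V^+$ affects the law on $E(V)$ only through the partition that it induces on these $K$ clusters. Every such partition can occur. We therefore list these at most $K^K$ partitions, failing if there are too many. Each weight is evaluated by a graph search in $V^+$.

If $B$ is not small, cover the vertices at distance $\lfloor r/2\rfloor$ from $V$ by the holes of $O(1)$ annuli of radius $\lfloor r/8\rfloor$ centred on them. These annuli lie in $E(V^+\setminus V)$, and each of the $K$ clusters crosses one of them. By (11), $K\le Ck_*$ except with probability $e^{-2\ell}$. This proves (R2).

It remains to prove (R1) for a block $B$ that is not small. Fix $W$, and let $w$ be the configuration on $E(W)$. Let $R_t$ be the edges with both endpoints within distance $t$ of $B$. For an annulus $a$, put

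$$\psi_a(w)=\phi_a^1\big(K_a=0\mid\omega=w\text{ on }a\cap E(W)\big).$$

The fixed edges may contain open paths across a layer. We therefore construct a barrier that stops all crossings except those through a small number of specified clusters.

**Lemma 5.** *Fix a layer, with radii $t'<t$. Except with probability $2e^{-2\ell}$, $w$ admits*

- *a family $\mathcal A$ of at most $Cm$ annuli strictly inside the layer, each with $\psi_a(w)\ge c_0/2$, and*
- *a vertex set $T$ that is a union of at most $Cmk_*$ sets, each a single vertex of the layer or connected by edges of the layer that are open in $w$,*

*with the following property. If $\omega$ agrees with $w$ and $K_a(\omega)=0$ for all $a\in\mathcal A$, then every open path from $S_t$ to $S_{t'}$ meets $T$.*

*Proof.* Consider radii $t''$ in the middle third of $[t',t]$. The four lines extending the sides of $B$ meet $S_{t''}$ in eight *marked points*. These are the places where $S_{t''}$ passes from one block to the next. We first deal with their neighbourhoods. Let $C_4$ be a large constant.

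If $\tau<4C_4\ell$, take any such $t''$ and put $u=4$. Place all vertices within distance $u$ of a marked point in $T$.

Otherwise put $u=\lfloor\tau/(C_4\ell)\rfloor\ge4$. Choose at least $C_4\ell/20$ candidate radii $t''$, spaced $5u$ apart. The annuli of radius $u$ about all their marked points are disjoint.

For each such annulus, the event $\{\psi_a\ge c_0/2\}$ is decreasing and depends only on edges in $a$. Under $\phi_a^1$ it has probability at least $c_0/2$, because $\psi_a\le1$ has mean at least $c_0$. The same lower bound therefore holds under $\pi$, given all edges outside $a$.

The probability that no candidate has this event at all eight marked points is thus at most

$$\big(1-(c_0/2)^8\big)^{C_4\ell/20}\le e^{-2\ell}.$$

Select a candidate that does, and put its eight annuli in $\mathcal A$.

In both cases $\tau/u\le C\ell$. Now consider a vertex $v\in S_{t''}$ at distance $D>u$ from the marked points, and the annulus about $v$ of radius $\lfloor\min(D/4,\tau/8)\rfloor$. Its vertices lie strictly inside the layer and in a single block. It is therefore either contained in $E(W)$ or disjoint from it.

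All these vertices can be covered by the holes of $O(1)$ such annuli for each dyadic range of $D$ between $u$ and $\tau$, together with $O(r/\tau)$ further ones. The total is $O(\log\ell+m)=O(m)$.

Add the annuli disjoint from $E(W)$ to $\mathcal A$; they have $\psi_a\ge c_0$. For each annulus contained in $E(W)$, add its crossing clusters to $T$. By (11), each such annulus has at most $k_*$ of them, except on an event of probability $e^{-2\ell}$.

An open path across the layer meets $S_{t''}$. It therefore meets $T$ or crosses one of the chosen annuli. If it crosses no member of $\mathcal A$, it meets $T$. ∎

For a partition $\xi$ of $S_t$, write $\phi^\xi=\phi_{R_t}^\xi(\cdot\mid w)$. This is a random-cluster measure on $R_t\setminus E(W)$.

**Lemma 6.** *For $w$ as in Lemma 5, all partitions $\xi,\xi'$ of $S_t$, and all configurations $y$ on $R_{t'}\setminus E(W)$,*

$$\phi^\xi(y)\le A_0\,\phi^{\xi'}(y),\qquad\text{where }\log A_0\le Cmk_*.$$

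*Proof.* Let $\mathbf 1$ and $\mathbf 0$ be the events that all edges of $R_{t'}\setminus E(W)$ are open, respectively closed. Let $\mathcal D$ be the event that no open path from $S_t$ to $S_{t'}$ avoids $T$.

Under both $\phi^\xi$ and $\phi^\xi(\cdot\mid\mathbf 1)$, each event $\{K_a=0\}$ with $a\in\mathcal A$ has probability at least $\psi_a(w)$. The FKG inequality gives

$$\phi^\xi(\mathcal D)\ge\psi,\qquad\phi^\xi(\mathcal D\mid\mathbf 1)\ge\psi,\qquad\psi:=(c_0/2)^{\#\mathcal A}.$$

Let $\phi^T$ be obtained from $\phi^0$ by wiring all of $T$ together. Given $w$, this takes at most $K=Cmk_*$ mergers. The two measures therefore differ by a factor at most $q^K$.

Explore the set $\mathcal C$ of vertices joined to $S_t$ by open paths avoiding $T$, revealing all edges incident to $\mathcal C$. This determines whether $\mathcal D$ occurs. On $\mathcal D$, no edge of $R_{t'}$ is revealed.

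Consider a connection between two vertices outside $\mathcal C$ that uses $\xi$, revealed open edges and open edges of $w$. It can enter or leave $\mathcal C$ only at vertices of $T$, and $S_t\subseteq\mathcal C\cup T$. The two vertices are therefore also connected using only $w$ and the wiring of $T$.

It follows that the conditional law of the unrevealed edges is dominated by $\phi^T$ conditioned to have all revealed edges outside $E(W)$ closed. Hence it is dominated by $\phi^T$. This gives

$$\psi\,\phi^\xi(\mathbf 1)\le\phi^\xi(\mathbf 1\cap\mathcal D)\le\phi^T(\mathbf 1)\le q^K\phi^0(\mathbf 1),$$

$$\phi^\xi(\mathbf 0)\ge\phi^\xi(\mathcal D)\,\phi^T(\mathbf 0)\ge\psi q^{-K}\phi^0(\mathbf 0).$$

The ratio $\phi^\xi(y)/\phi^0(y)$ is the conditional expectation of an increasing density given $y$, so it increases with $y$. It thus lies between $\psi q^{-K}$ and $q^K/\psi$. Take $A_0=q^{2K}/\psi^2$. ∎

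**Condition (R1).** Draw $\omega$ from $g(\cdot\mid w)$, where $g\in\mathcal G(B^+)$. For $0\le i\le m$, let $\xi_i$ be the partition of $S_{t_{2i+1}}$ induced by the boundary condition of $g$ and the edges outside $R_{t_{2i+1}}$. By the domain Markov property,

$$\xi_m,\ \xi_{m-1},\ \dots,\ \xi_0,\ \omega_{E(B)}$$

is a Markov chain. Its kernels $P_m,\dots,P_0$ do not depend on $g$. Lemma 6, for the layer $(t_0,t_1)$, gives the condition on $P_0$ in Lemma 3.

For $i\ge1$, let $\omega'$ be the configuration on $R_{t_{2i}}\setminus R_{t_{2i-1}}$, and let $K$ be the number of its clusters that cross this layer. Given $\omega'$, the partition $\xi_{i-1}$ is determined by how these clusters are wired together. It therefore has at most $K^K$ possible values.

Apply Lemma 6 to the layer $(t_{2i},t_{2i+1})$. The law of $\omega'$ under $\pi(\cdot\mid w)$ is a mixture of the laws appearing there. So the law of $\omega'$, given any value of $\xi_i$, is at most $A_0$ times its law under $\pi(\cdot\mid w)$. Consequently all the measures $P_i(\xi,\cdot)$ are bounded by one measure of total mass at most

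$$A_0\,\mathbb E_\pi[K^K\mid w].$$

Let $K_{\max}$ be the largest $K_a$ in the standard cover of the layer $(t_{2i-1},t_{2i})$, so that $K\le CmK_{\max}$. By Lemma 4,

$$\mathbb E_\pi[K^K;\,K_{\max}>k_*]\le\sum_{k>k_*}(Cmk)^{Cmk}\,Cm\,e^{-ck^2}\le e^{-2\ell}.$$

The last step uses that $m\log(mk)/k\to0$, uniformly in $k\ge k_*$, as $\ell\to\infty$. By Markov's inequality, $\mathbb E_\pi[K^K\mid w]\le1+(Cmk_*)^{Cmk_*}$ except with probability $e^{-2\ell}$.

The exceptional sets for all layers have total probability at most $Cme^{-2\ell}\le e^{-\ell}$. Outside them, Lemma 3 applies with $\log A_1\le C\ell^{3/4}\log\ell$ and $\alpha=e^{-\ell}$. It gives (R1) with

$$\log A\le C(\ell^{3/4}\log\ell+\ell/m)\le C\ell^{4/5}.\qquad∎$$

### B.3 Proof of Proposition 3

We use the following case of Ding et al. (2023, Theorem 1.1). Consider a ferromagnetic Ising model on a finite graph, a vertex $o$, and a vertex set $F$ not containing $o$. Let $\langle\cdot\rangle_h^\pm$ denote expectation with the spins of $F$ fixed to $\pm1$ and with fields $h$ elsewhere, infinite values being allowed. Then

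$$\langle x_o\rangle_h^+-\langle x_o\rangle_h^-\le2\langle x_o\rangle_0^+. \tag{12}$$

By the Markov property, (R2) holds with a list of length one. For (R1), put $m=\lceil\ell^{1/d}\rceil$.

If $B$ is small, every $g(\cdot\mid w)$ is a mixture of the at most $2^{Cr^{d-1}}$ laws obtained by fixing the spins next to $B$. These differ by factors at most $e^{Cr^{d-1}}$. This proves (R1) for small blocks.

Otherwise fix any $w$ and a layer with radii $t'<t$. Let $I$ be the sites outside $W$ within distance $t'$ of $B$, and let $F=S_t\setminus W$. Write $P(y\mid x)$ for the law on $I$, given $x$ on $F$ and $w$ on $W$.

By the FKG inequality, $P(y\mid x)/P(y\mid-)$ increases with $y$. Also $P(+\mid x)\le P(+\mid+)$ and $P(-\mid x)\ge P(-\mid+)$. Hence, for all $x,x',y$,

$$\frac{P(y\mid x)}{P(y\mid x')}\le\Theta:=\frac{P(+\mid+)\,P(-\mid-)}{P(+\mid-)\,P(-\mid+)}.$$

Restrict the graph to the sites within distance $t$ of $B$, contract $I$ to a single vertex $o$, and represent $w$ by infinite fields. The odds of $x_o=+1$ under the two boundary conditions on $F$ have ratio $\Theta$. Adjust the field at $o$ so that these odds are $\Theta^{1/2}$ and $\Theta^{-1/2}$. Then (12) gives

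$$\frac{\sqrt\Theta-1}{\sqrt\Theta+1}\le\langle x_o\rangle_0^+.$$

By the Edwards–Sokal coupling, the right-hand side is the probability that $o$ is connected to $F$ in a $q=2$ random-cluster model with $p_e\le1-e^{-2\beta}$. Such a connection crosses an annulus of the standard cover. By (3), monotonicity and the FKG inequality, its probability is at most $1-c_0^{Cm^{d-1}}$. Thus $\log\Theta\le Cm^{d-1}$.

The spins on $S_{t_{m+1}},\dots,S_{t_1}$, followed by those on $B$, form a Markov chain whose kernels do not depend on $g$. Each kernel satisfies $P_i(\xi,\cdot)\le A_1P_i(\xi',\cdot)$ with $\log A_1\le Cm^{d-1}$. Lemma 3 now gives (R1), for every $w$, with

$$\log A\le C(m^{d-1}+\ell/m)\le C\ell^{1-1/d}.\qquad∎$$
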